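\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ri}{\operatorname{ri}}
\begin{document}

\title{On Tilt Stability, Rank One Subhessians and the $\mathcal{VU}$--Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberhard, Luo and Liu showed that a tilt stable local minimiser of a
prox-regular function lies on a manifold along which the function is
$C^{1,1}$. We give a short proof that uses only elementary calculus and the
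Fenchel inequality. It needs fewer hypotheses, and where they obtain a $C^1$
manifold it gives a $C^{1,1}$ manifold.
\end{abstract}

\section{Introduction}

Many nonsmooth functions become smooth when restricted to a suitable manifold
through a minimiser. The $\cU$-Lagrangian \cite{LOS} and partial smoothness
\cite{Lewis} are two ways of describing this. When the manifold is given, tilt
stability \cite{PR98} can be tested by a Hessian computed along it
\cite{LZ,Liu}. Eberhard, Luo and Liu \cite{ELL} went in the other direction,
and constructed the manifold from tilt stability. Our purpose is to give an
elementary proof of their two main theorems.

Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is proper and lower semi-continuous,
$\partial f$ is its limiting subdifferential, and $\bar x$ is a local
minimiser, so that $0\in\partial f(\bar x)$. The $\mathcal{VU}$ decomposition
is given by $\cV:=\operatorname{span}\partial f(\bar x)$ and $\cU:=\cV^\perp$.
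Its second order counterpart is defined through the limiting subhessians
$\underline\partial^2f(\bar x,0)$, recalled in Section \ref{sec:sub}:
\[
q(e):=\sup\{\langle Qe,e\rangle\mid Q\in\underline\partial^2f(\bar x,0)\},
\qquad \cU^2:=\{e\mid q(e)<+\infty\}.
\]
We write $B^X_\varepsilon$ for the closed ball of radius $\varepsilon$ about
$0$ in a subspace $X$, omitting $X$ when it is $\R^n$. Given a subspace $\cU'$
with orthogonal complement $\cV'$, and $\varepsilon>0$, let
\[
h(w):=\begin{cases}
f(\bar x+w)&\text{if }w\in B^{\cU'}_\varepsilon\oplus B^{\cV'}_\varepsilon,\\
+\infty&\text{otherwise,}\end{cases}
\qquad L(u):=\min_{v'\in\cV'}h(u+v')\quad(u\in\cU'),
\]
and let $g:=\operatorname{co}h$ be the closed convex hull of $h$. These are the
localised functions of \cite[Section 4]{ELL}, and $L$ is the localised
$\cU'$-Lagrangian.

\begin{theorem}\label{thm:1}
Let $f$ have a tilt stable local minimum at $\bar x$.
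\begin{enumerate}
\item Let $\cU'$ be any subspace contained in $\cU^2$. For each sufficiently
small $\varepsilon>0$ there is a $\delta>0$ with the following properties. For
$u\in B^{\cU'}_\delta$ the functions $f(\bar x+u+\cdot)$ and $g(u+\cdot)$ have
the same unique minimiser $v(u)$ over $B^{\cV'}_\varepsilon$, and
\[
g(u+v(u))=f(\bar x+u+v(u))=L(u).
\]
On $B^{\cU'}_\delta$ the map $v$ is Lipschitz and $L$ is $C^{1,1}$.
\item If $f$ is prox-regular at $\bar x$ for $0$ and
$0\in\ri\partial f(\bar x)$, then $\cU^2\subseteq\cU$.
\end{enumerate}
\end{theorem}

The choice $\cU'=\cU^2$ gives \cite[Theorem 1]{ELL}, where $\cU^2$ is assumed
to be a subspace. The relative interior condition is not displayed in that
statement, but it is a standing assumption of \cite{ELL} from Section 4
onwards. Without it the inclusion $\cU^2\subseteq\cU$ can fail (Example
\ref{ex:ri}). The second theorem concerns the case $\cU^2=\cU$, which is called
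a fast track in \cite{ELL}.

\begin{theorem}\label{thm:2}
Let $f$ have a tilt stable local minimum at $\bar x$ and be prox-regular at
$\bar x$ for $0\in\ri\partial f(\bar x)$. Suppose $\cU^2=\cU$ and take
$\cU'=\cU$. The following hold for each sufficiently small $\varepsilon>0$.
\begin{enumerate}
\item In Theorem \ref{thm:1} one may take $\delta=\varepsilon$. Whenever
$\|u\|<\varepsilon$ and $\nabla v(u)$ exists,
\begin{equation}\label{eq:chain}
\{\nabla L(u)\}=(I_{\cU},\nabla v(u))^T\,\partial g(u+v(u)).
\end{equation}
\item Suppose there is an $\eta>0$ such that
\begin{equation}\label{eq:common}
v(u)\in\operatorname*{argmin}_{v'\in B^{\cV}_\varepsilon}
\{f(\bar x+u+v')-\langle y,v'\rangle\}
\quad\text{for all }u\in B^{\cU}_\varepsilon,\ y\in B^{\cV}_\eta .
\end{equation}
Then $v$ is $C^{1,1}$. Thus
$\cM:=\{(u,v(u))\mid u\in B^{\cU}_\varepsilon\}$ is a $C^{1,1}$ manifold, along
which $f(\bar x+\cdot)$ is the $C^{1,1}$ function $L$.
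\end{enumerate}
\end{theorem}

This contains \cite[Theorem 2]{ELL}, where $v$ and $\cM$ are shown to be $C^1$
under (\ref{eq:common}). In the absence of (\ref{eq:common}) the derivative in
(\ref{eq:chain}) need not exist at every point (Example \ref{ex:kink}). We do
not need the quadratic minorant or the condition on singular subgradients
assumed in \cite{ELL}, and part 1 of Theorem \ref{thm:1} does not need
prox-regularity.

The only earlier proof we know of is that of \cite{ELL}, and we keep its plan
of showing that a conjugate function has positive curvature along $\cU^2$. In
\cite{ELL} the plan is carried out with a convexity theorem for $q$, the
coderivative criterion for tilt stability \cite{PR98} and a uniform version of
it, the description of coderivatives by limiting Hessians, Alexandrov's
theorem, the inversion of Hessians under conjugacy, and strong metric
regularity \cite{DL}. Here all of these are replaced by Lemma \ref{lem:key} and
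a minimisation over a ball. The idea is to work on a single line. If the
conjugate is nearly flat on a segment, then a nearly flat parabola touches it
from above along that segment, and the Fenchel inequality turns this parabola
into a large rank one subhessian of $f$.

The ingredients are classical. For the reciprocity of curvature under conjugacy
see \cite{Crouzeix,Gorni} and, in one-sided form, \cite{Penot}. The touching
point is found as in the usual proof of Darboux's theorem on derivatives. The
observation that tilted minimisers survive local convexification is due to
Drusvyatskiy and Lewis \cite[Proposition 2.6]{DL}. No result from these works
is assumed below.

\section{Preliminaries}

From now on we normalise $\bar x=0$ and $f(0)=0$. The orthogonal projection
onto a subspace $X$ is $P_X$. A function is $C^{1,1}$ on a closed ball if it
extends to a function with Lipschitz derivative on a neighbourhood of that
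ball.

\begin{definition}[\cite{PR98}]
The function $f$ has a tilt stable local minimum at $0$ if, for some $R>0$, the
map
\[
m(z):=\operatorname*{argmin}_{x\in B_R}\{f(x)-\langle z,x\rangle\}
\]
is single valued and Lipschitz on an open ball $Z$ about $0$, and $m(0)=0$.
\end{definition}

We assume this throughout the proofs, and let $\kappa$ be a Lipschitz constant
for $m$. Put $\varphi(z):=\max_{x\in B_R}\{\langle z,x\rangle-f(x)\}$. For
$x\in B_R$ and $z\in Z$ we then have the Fenchel inequality
\begin{equation}\label{eq:F}
f(x)\ge\langle z,x\rangle-\varphi(z),
\quad\text{with equality if and only if }x=m(z).
\end{equation}

\begin{lemma}\label{lem:grad}
Let $F$ be a real function and $p$ a continuous vector field on an open ball.
If $F(b)\ge F(a)+\langle p(a),b-a\rangle$ for all $a,b$ in the ball, then
$\nabla F=p$.
\end{lemma}

\begin{proof}
Using the hypothesis for $(a,b)$ and for $(b,a)$ gives
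$0\le F(b)-F(a)-\langle p(a),b-a\rangle\le\langle p(b)-p(a),b-a\rangle$, and
the last term is $o(\|b-a\|)$ as $b\to a$.
\end{proof}

By (\ref{eq:F}), $\varphi(b)\ge\langle b,m(a)\rangle-f(m(a))
=\varphi(a)+\langle m(a),b-a\rangle$ for $a,b\in Z$. This yields the standard
facts (compare \cite[Theorem 2.3]{BR})
\begin{equation}\label{eq:grad}
\nabla\varphi=m\ \text{ on }Z,\qquad
f(m(z))=\langle z,m(z)\rangle-\varphi(z)\to0\ \text{ as }z\to0 .
\end{equation}

\subsection{The $\mathcal{VU}$ decomposition}

Prox-regularity of $f$ at $0$ for $0$ \cite{PR96} means that there are
$\gamma>0$ and $r\ge0$ such that
\[
f(w)\ge f(x)+\langle z,w-x\rangle-\tfrac r2\|w-x\|^2
\]
whenever $w,x,z\in B_\gamma$, $|f(x)|\le\gamma$ and $z\in\partial f(x)$. We use
only the case $x=0$. The condition $0\in\ri\partial f(0)$ means that
$B^{\cV}_\gamma\subseteq\partial f(0)$ once $\gamma$ is small enough. When both
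conditions hold, maximising over $z\in B^{\cV}_\gamma$, as in
\cite[Section 3.1]{ELL}, gives
\begin{equation}\label{eq:sharp}
f(w)\ge\gamma\|P_{\cV}w\|-\tfrac r2\|w\|^2\qquad(w\in B_\gamma).
\end{equation}

\section{Rank One Subhessians}\label{sec:sub}

\begin{definition}[see \cite{ELL,Penot}]
A symmetric matrix $Q$ is a subhessian of $f$ at $x$ for $z$, written
$Q\in\partial^{2,-}f(x,z)$, if $f-\theta$ has a finite local minimum at $x$ for
some $C^2$ function $\theta$ with $\nabla\theta(x)=z$ and
$\nabla^2\theta(x)=Q$. The set $\underline\partial^2f(0,0)$ consists of all
limits of sequences $Q_k\in\partial^{2,-}f(x_k,z_k)$ with $x_k\to0$,
$f(x_k)\to f(0)$ and $z_k\to0$.
\end{definition}

Fix a subspace $\cU'\subseteq\cU^2$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
There are $K,\rho>0$, with $B_{2\rho}\subseteq Z$, such that
\begin{equation}\label{eq:mono}
\langle m(b)-m(a),b-a\rangle\ge K^{-1}\|b-a\|^2
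\quad\text{whenever }a,b\in B_{2\rho}\text{ and }b-a\in\cU'.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then for each large $k$ there are points $a$ and $b=a+\ell e_k$ in
$B_{1/k}$, with $\ell>0$ and $e_k\in\cU'$ a unit vector, such that
$\langle m(b)-m(a),e_k\rangle<\ell/k$. By (\ref{eq:grad}) the $C^1$ function
\[
\psi(s):=\varphi(a+se_k)-\frac{s^2}{2k}
\]
satisfies $\psi'(\ell)<\psi'(0)$. Choose $c$ strictly between these two
numbers. Then $\psi(s)-cs$ attains its maximum over $[0,\ell]$ at an interior
point $s_0$, and so $\psi(s_0+s)\le\psi(s_0)+s\psi'(s_0)$ for small $|s|$. With
$z_k:=a+s_0e_k\in B_{1/k}$ and $x_k:=m(z_k)$, this reads
\[
\varphi(z_k+se_k)\le\varphi(z_k)+s\langle x_k,e_k\rangle+\frac{s^2}{2k}.
\]
Hence, by (\ref{eq:F}), for all small $s\in\R$ and $w\in\R^n$,
\begin{align*}
f(x_k+w)&\ge\langle z_k+se_k,x_k+w\rangle-\varphi(z_k+se_k)\\
&\ge f(x_k)+\langle z_k,w\rangle+s\langle e_k,w\rangle-\frac{s^2}{2k}.
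\end{align*}
The choice $s=k\langle e_k,w\rangle$ gives
\[
f(x_k+w)\ge f(x_k)+\langle z_k,w\rangle+\frac k2\langle e_k,w\rangle^2
\]
for $w$ in a neighbourhood of $0$ (depending on $k$). Therefore
$t\,e_ke_k^T\in\partial^{2,-}f(x_k,z_k)$ for every $t\le k$.

Along a subsequence, $e_k$ converges to a unit vector $e\in\cU'$. Also
$z_k\to0$, $x_k\to0$ and, by (\ref{eq:grad}), $f(x_k)\to0$. So
$t\,ee^T\in\underline\partial^2f(0,0)$ for each fixed $t$. Thus $q(e)=+\infty$,
which contradicts $e\in\cU^2$.
\end{proof}

\section{The localised $\cU'$-Lagrangian}

Inequality (\ref{eq:mono}) lets us prescribe the $\cU'$ component of the tilted
minimiser. We allow a tilt $y\in\cV'$ for the sake of Theorem \ref{thm:2};
Theorem \ref{thm:1} needs only $y=0$.

\begin{proposition}\label{prop:chart}
There are $\sigma>0$ and maps $p_y(u)\in B^{\cU'}_\rho$ and $v_y(u)\in\cV'$,
Lipschitz in $(u,y)\in B^{\cU'}_\sigma\times B^{\cV'}_\sigma$ and vanishing at
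$(0,0)$, such that
\begin{equation}\label{eq:chart}
m(p_y(u)+y)=u+v_y(u).
\end{equation}
For $\|u\|<\sigma$, the function
$L_y(u):=f(u+v_y(u))-\langle y,v_y(u)\rangle$ has gradient $p_y(u)$.
\end{proposition}

\begin{proof}
Choose $\sigma\in(0,\rho]$ with $(1+\kappa)\sigma<\rho/K$. Given $(u,y)$,
minimise $p\mapsto\varphi(p+y)-\langle u,p\rangle$ over $B^{\cU'}_\rho$. When
$\|p\|=\rho$, its derivative in the direction $p$ is, by (\ref{eq:mono}),
\[
\langle m(p+y)-u,p\rangle\ge\rho^2/K+\langle m(y)-u,p\rangle
\ge\rho^2/K-(1+\kappa)\sigma\rho>0 .
\]
So the minimum is attained at an interior point $p$, and there
$P_{\cU'}m(p+y)=u$. If $p'\in B^{\cU'}_\rho$ solves the same equation for
$(u',y')$, then
\begin{align*}
K^{-1}\|p-p'\|^2&\le\langle m(p+y)-m(p'+y),p-p'\rangle\\
&\le\bigl(\|u-u'\|+\kappa\|y-y'\|\bigr)\|p-p'\| .
\end{align*}
Hence the solution $p=p_y(u)$ is unique and Lipschitz in $(u,y)$, and
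$p_0(0)=0$. Setting $v_y(u):=P_{\cV'}m(p_y(u)+y)$ proves the first assertion.

Now apply (\ref{eq:F}) with $z=p_y(u)+y$ and $x=u'+v_y(u')$. It gives
$L_y(u')\ge\langle p_y(u),u'\rangle-\varphi(z)$, with equality at $u'=u$. Thus
$L_y(u')\ge L_y(u)+\langle p_y(u),u'-u\rangle$, and Lemma \ref{lem:grad}
applies.
\end{proof}

\section{The Main Result}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(1) Let $\varepsilon\le R/2$, so that $\operatorname{dom}h\subseteq B_R$. Take
any $\delta\in(0,\varepsilon]$ such that $\delta<\sigma$ and
$\|v_0\|\le\varepsilon$ on $B^{\cU'}_\delta$. An affine minorant of $h$ is also
a minorant of $g$, so (\ref{eq:F}) gives
\begin{equation}\label{eq:sandwich}
h(x)\ge g(x)\ge\langle z,x\rangle-\varphi(z)\qquad(x\in\R^n,\ z\in Z).
\end{equation}
Fix $u\in B^{\cU'}_\delta$ and put $p:=p_0(u)\in\cU'$. For $z=p$ the right hand
side is constant on $u+\cV'$. By (\ref{eq:F}) and (\ref{eq:chart}), both
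inequalities are then equalities at $x=u+v_0(u)$. This point therefore
minimises both $h$ and $g$ over $u+\cV'$, with common value $L_0(u)$.

Any minimiser $x$ of $h$ or of $g$ over $u+\cV'$ must then satisfy
$g(x)=\langle p,x\rangle-\varphi(p)$. By (\ref{eq:sandwich}), $p$ maximises
$\langle\cdot,x\rangle-\varphi$ over the open set $Z$, whence
$x=\nabla\varphi(p)=u+v_0(u)$. So the minimiser is unique, and $v=v_0$ and
$L=L_0$ on $B^{\cU'}_\delta$. By Proposition \ref{prop:chart}, $v$ and
$\nabla L=p_0$ are Lipschitz.

(2) For any $t>0$ we have $\gamma\|P_{\cV}w\|\ge\frac t2\|P_{\cV}w\|^2$ near
$w=0$. So (\ref{eq:sharp}) shows that $tP_{\cV}-rI\in\partial^{2,-}f(0,0)$.
Hence $q(e)\ge t\|P_{\cV}e\|^2-r\|e\|^2$ for all $t>0$, and $q(e)<+\infty$
forces $e\in\cU$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(1) The maps $v_0$ and $\nabla L_0$ are Lipschitz and vanish at $0$, and
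$L_0(0)=0$. So (\ref{eq:sharp}) gives (compare \cite[Corollary 3.5]{LOS} and
\cite[Section 4.1]{ELL})
\[
\gamma\|v_0(u)\|\le L_0(u)+\tfrac r2\|u+v_0(u)\|^2=O(\|u\|^2).
\]
For all small $\varepsilon<\sigma$ we therefore have $\|v_0\|\le\varepsilon/2$
on $B^{\cU}_\varepsilon$, and $\delta=\varepsilon$ is admissible in the
preceding proof.

The set $\partial g(u+v(u))$ is nonempty, since by (\ref{eq:sandwich}) it
contains $p_0(u)$. If $z$ is any of its elements, convexity of $g$ shows that
\[
u'\mapsto g(u'+v(u'))-\langle z,u'+v(u')\rangle
=L(u')-\langle z,u'+v(u')\rangle
\]
is minimised over $B^{\cU}_\varepsilon$ at $u$. When $\|u\|<\varepsilon$ and
$\nabla v(u)$ exists, differentiation gives
$\nabla L(u)=P_{\cU}z+\nabla v(u)^TP_{\cV}z$. This is (\ref{eq:chain}).

(2) For all small $y\in\cV$, Proposition \ref{prop:chart} gives
$\|v_y\|\le\varepsilon$ on $B^{\cU}_\varepsilon$. By (\ref{eq:F}) and
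(\ref{eq:chart}), $v_y(u)$ is then the only minimiser in (\ref{eq:common}).
Hence $v_y(u)=v(u)$, and so
\[
\langle y,v(u)\rangle=L_0(u)-L_y(u)\qquad(u\in B^{\cU}_\varepsilon).
\]
The right hand side is $C^{1,1}$ by Proposition \ref{prop:chart}. Letting $y$
run through a basis of $\cV$ made of small vectors shows that $v$ is $C^{1,1}$.
\end{proof}

The proofs are now complete. We end with the two examples promised in the
introduction. The first shows that $0\in\ri\partial f(\bar x)$ cannot be
omitted from part 2 of Theorem \ref{thm:1}.

\begin{example}\label{ex:ri}\normalfont
Let $A:=\R\times\{0\}$, $S:=A\cup\{(0,1/k)\mid k=1,2,\dots\}$ and
\[
f(x):=x_1^2+|x_2|+\tfrac12\operatorname{dist}(x,S).
\]
We have $f\ge x_1^2+|x_2|$ with equality on $A$. So $m(z)=(z_1/2,0)$ for small
$z$, and $0$ is tilt stable. Off $A$ the function decreases at rate at least
$1/2$ as $x$ moves vertically towards $A$. Hence subgradients of norm less than
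$1/2$ occur only on $A$, where they have the form $(2x_1,t)$ with $|t|<1/2$.
Each of these gives a global affine support to $f$, so $f$ is prox-regular at
$0$ for $0$. Subhessians at points of $A$ satisfy $Q_{11}\le2$, while
$\operatorname{diag}(0,t)\in\partial^{2,-}f(0,0)$ for every $t$. Thus
$\cU^2=A$.

On the other hand $\partial f(0,1/k)=(0,1)+B_{1/2}$ for every $k$. So
$\partial f(0)$ contains this disc, and $\cU=\{0\}$.
\end{example}

The second shows that, without (\ref{eq:common}), $v$ need not be
differentiable throughout any neighbourhood of $0$.

\begin{example}\label{ex:kink}\normalfont
Let $a(t):=t^5\sin(1/t)$ with $a(0):=0$, and
\[
f(x):=2x_1^2+x_2^2+\max\{0,\ a(x_1)-x_2,\ x_2-x_1^2\}.
\]
Near its minimiser $0$, this is a maximum of three strongly convex $C^2$
functions. It is therefore Lipschitz, prox-regular and tilt stable there, with
$\partial f(0)=\{0\}\times[-1,1]$ and $\cU=\R\times\{0\}$.

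Through each $x$ near $0$ there is a curve $c(t)=(t,b(t))$, with $b(t)$ equal
to $a(t)$, to $t^2$ or to a constant, along which $f$ agrees near $x$ with one
of the three pieces. Every $Q\in\partial^{2,-}f(x,z)$ then satisfies
$\langle Qc',c'\rangle\le(f\circ c)''-\langle z,c''\rangle$ at $t=x_1$. As
$(x,z)\to(0,0)$ the right hand side is uniformly bounded and
$c'(x_1)\to(1,0)$. So $(1,0)\in\cU^2$, and $\cU^2=\cU$ by Theorem \ref{thm:1}.
However, $v(u)=\max\{0,a(u)\}$ for small $u$, and this has a corner at
$u=1/(k\pi)$ for every large integer $k$.
\end{example}

\begin{remark}\normalfont
At the end of \cite[Section 5]{ELL} it is conjectured that the functions of
Theorem \ref{thm:2} are partly smooth relative to $\cM$. This would require
$\partial f$ to be continuous along $\cM$, which can fail. For the convex
function $f(x):=\max\{x_1^2+|x_2|,\,2|x_2|\}$, the first paragraph of Example
\ref{ex:ri} applies unchanged, and $\partial f(0)=\{0\}\times[-2,2]$. So
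$\cU^2=\cU=A$, and (\ref{eq:common}) holds with $v\equiv0$. But
$\partial f(x_1,0)=\{2x_1\}\times[-1,1]$ for all $x_1\ne0$.
\end{remark}

\end{document}
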